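# A Dimension Dichotomy for Relaxed Ordinal Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding represents a finite metric by vectors whose distances appear in the correct order. It has relaxation $\alpha$ if it orders correctly every two distances whose ratio exceeds $\alpha$. For $n$ points in $\mathbb R^d$, the known bounds on the worst-case relaxation are $\Omega(\log n/(\log d+\log\log n))$ and, once $d$ is at least logarithmic, $O(\log n)$. These bounds are the same for triplet comparisons, where the two distances share an endpoint, and for unrestricted quadruplet comparisons. We determine the correct order in both models and find that they lie at opposite ends of this gap. For triplets, every metric embeds with relaxation $\alpha$ in $O(n^{O(1/\alpha)}\log n)$ dimensions, so the optimal relaxation is $\Theta(\log n/\log d)$ for $\log^2 n\le d\le n$. For quadruplets, some metrics require relaxation $\Omega(\log n)$ even in $n-n^{3/4}$ dimensions. Bourgain's embedding is therefore optimal for quadruplets until the dimension is almost $n$.

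## 1 Introduction

Many representation learning methods are trained on comparisons between distances. A *triplet* comparison states that an anchor $x$ is closer to $y$ than to $z$, and is a standard form of supervision in metric and contrastive learning [19]. A *quadruplet* comparison states that $x$ and $y$ are closer to each other than $z$ and $w$ are, and is the basis of non-metric multidimensional scaling [15]. Triplets suffice to rank the answers to each query. Quadruplets are needed when a distance threshold must have the same meaning throughout the dataset.

In either model, all comparisons among $n$ points can be satisfied in $n-1$ Euclidean dimensions, and $\Omega(n)$ dimensions can be necessary [7, 10]. Alon, Bădoiu, Demaine, Farach-Colton, Hajiaghayi and Sidiropoulos [2] therefore introduced *relaxation*: an embedding has relaxation $\alpha$ if it satisfies every comparison between distances whose ratio exceeds $\alpha$. The basic question is how much relaxation a given dimension requires.

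Bourgain's theorem [8] and the Johnson–Lindenstrauss lemma [13] give relaxation $O(\log n)$ in dimension $O(\log n)$. In dimension $d$, the lower bound
$$\Omega\!\left(\frac{\log n}{\log d+\log\log n}\right)$$
was proved for quadruplets in [2], and for triplets by Chatziafratis and Indyk [10]. The two bounds are close when $d$ is polylogarithmic, but they separate as $d$ grows. At $d=n^{0.01}$ they allow any answer between a constant and $\log n$. They do not tell us whether any sublinear dimension improves on Bourgain's theorem.

In this paper, we resolve this question for both models. Write $\alpha_3(n,d)$ and $\alpha_4(n,d)$ for the worst-case relaxation for triplets and quadruplets. Our contributions are as follows.

- We prove that every $n$-point metric has an embedding with triplet relaxation $\alpha$ in $O(n^{O(1/\alpha)}\log n)$ dimensions, whatever its aspect ratio (Theorem 6). Consequently,
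$$\alpha_3(n,d)=\Theta\!\left(\frac{\log n}{\log d}\right)\qquad\text{for }\ \log^2 n\le d\le n .$$

- We construct metrics for which quadruplet relaxation $\alpha$ requires $n-e^{O(\alpha)}n^{2/3}\log n$ dimensions (Theorem 12). Consequently, for an absolute constant $C$,
$$\alpha_4(n,d)=\Theta(\log n)\qquad\text{for }\ C\log n\le d\le n-n^{3/4}.$$

- We obtain an exponential separation between the models. At relaxation $\log n/\log\log n$, polylogarithmic dimension always suffices for triplets, while quadruplets can require dimension $(1-o(1))n$.

## 2 Related Work

**Exact Ordinal Embeddings.** Bilu and Linial [7] showed that preserving the order of all distances can require linear dimension. Chatziafratis and Indyk [10] showed the same for triplets. Avdiukhin et al. [5] proved that $\Theta(\sqrt m)$ Euclidean dimensions are necessary and sufficient for $m$ consistent triplets. Arvanitakis, Chatziafratis and Luo [3] study the fraction of comparisons that can be satisfied when the dimension is too small. In our setting, every comparison between sufficiently different distances must be satisfied.

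**Relaxation.** The closest works are [2] and [10]. Their lower bounds compare the number of subgraphs of a graph of high girth with the number of sign patterns of distance polynomials. At relaxation $\alpha$, this forces dimension roughly $n^{\Theta(1/\alpha)}$. Our results show that this is the correct order for triplets and far from the truth for quadruplets. Algorithms for special source and target metrics, such as trees and the line, appear in [2, 6].

**Random Partitions and Expanders.** Our upper bound uses the partitions of Calinescu, Karloff and Rabani [9] through an estimate of Mendel and Naor [18], which strengthens one of Fakcharoenphol, Rao and Talwar [11]. Mendel and Naor use it to build a data structure for approximate ranking, in which each anchor consults its own tree from a small collection. Here one Euclidean configuration must serve all anchors. Combining scales according to the growth of balls is the idea behind measured descent [14], and geometric weights on scales go back to Assouad [4]. Our lower bound uses the expander inequality of Linial, London and Rabinovich [16] and a standard rank bound for matrices close to the identity [1]. The new ingredients are the weights in Section 4 and the recurrence across scales in Section 5.

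## 3 Framework for Relaxed Ordinal Embeddings

This section defines the two models and reduces the construction of low-dimensional triplet embeddings to a question about margins. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may differ between statements.

### 3.1 Triplet and Quadruplet Relaxation

Let $(X,\delta)$ be a metric space with $n\ge2$ points. For a map $f$ from $X$ to a Euclidean space, write
$$D_f(x,y)=\|f(x)-f(y)\|^2 .$$

**Definition 1 (Relaxation [2, 10]).** Let $\alpha\ge1$. The map $f$ has *triplet relaxation* $\alpha$ if, for all $x,y,z\in X$,
$$\alpha\,\delta(x,y)<\delta(x,z)\ \Longrightarrow\ D_f(x,y)<D_f(x,z).$$
It has *quadruplet relaxation* $\alpha$ if, for all $x,y,z,w\in X$,
$$\alpha\,\delta(x,y)<\delta(z,w)\ \Longrightarrow\ D_f(x,y)<D_f(z,w).$$

Let $\alpha_3(n,d)$ be the infimum of those $\alpha\geq1$ for which every $n$-point metric has a map into $\mathbb R^d$ with triplet relaxation $\alpha$. Define $\alpha_4(n,d)$ in the same way for quadruplets. Clearly $\alpha_3\le\alpha_4$.

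### 3.2 Comparison Margins

**Definition 2 (Triplet Margin).** An injective map $f$ has *margin $\mu$ at relaxation $\alpha$* if
$$D_f(x,z)\ge(1+\mu)D_f(x,y)\qquad\text{whenever }\ \alpha\,\delta(x,y)<\delta(x,z).$$

A comparison survives any perturbation that is small relative to its margin. An additive form of this certificate, for nearest neighbor sets, is given in [17, Theorem 3]. We need the multiplicative form.

**Lemma 1 (Margins Survive Projection).** *If $X$ has a Euclidean embedding with margin $\mu\in(0,1]$ at relaxation $\alpha$, then it has an embedding with triplet relaxation $\alpha$ in dimension $O(\mu^{-2}\log n)$.*

*Proof.* By the Johnson–Lindenstrauss lemma [13], the image can be mapped to dimension $O(\mu^{-2}\log n)$ so that each squared distance is multiplied by a factor in $[1-\mu/4,1+\mu/4]$. The resulting map is injective. Every required comparison remains strict because $(1+\mu)(1-\mu/4)>1+\mu/4$. ∎

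## 4 Dimension of Triplet Embeddings

By Lemma 1, it is enough to obtain margin $n^{-O(1/\alpha)}$ in unrestricted dimension. We first define a kernel that sums contributions from all scales. We then show that, in each comparison, the gain from one scale exceeds the loss from all coarser scales. The dimension bound follows.

### 4.1 A Multiscale Kernel

Let $v_x(r)$ be the number of points in the closed ball $B(x,r)$. We use the following published result.

**Lemma 2 (Random Partitions [18, Lemma 3.1]).** *For every $\Delta>0$ there is a random partition of $X$ into parts of diameter at most $\Delta$ such that, for all $x\in X$ and $0<t\le\Delta/8$,*
$$\Pr\big[B(x,t)\text{ lies in a single part}\big]\ \ge\ \left(\frac{v_x(\Delta/8)}{v_x(\Delta)}\right)^{16t/\Delta}.$$

Fix $\gamma\in(0,1]$ and set
$$\eta=n^{-2\gamma},\qquad q=1+\frac\eta2,\qquad \Delta_j=256^{\,j}\quad(j\in\mathbb Z).$$
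Let $p_j(x,y)$ be the probability that $x$ and $y$ share a part in the partition of Lemma 2 with $\Delta=\Delta_j$. Choose $J$ with $\Delta_J\ge16\operatorname{diam}(X)$.

**Definition 3 (Scale Weights).** For $x\in X$, $r\ge0$ and $j\in\mathbb Z$, let
$$h_x(r)=\big(v_x(r/32)\,v_x(r)\big)^{-\gamma},\qquad g_j(x)=\frac1{\Delta_j}\int_{2\Delta_j}^{3\Delta_j}h_x(r)\,dr,$$
$$b_j(x)=\sum_{i\ge1}2^{-i}\big(g_j(x)-g_{j+i}(x)\big),\qquad c_j(x)=\frac\eta2\sum_{l>j}b_l(x).$$
The *weight* of $x$ at scale $j$ is
$$w_j(x)=2\eta+b_j(x)-c_j(x).$$

Where the balls around $x$ grow quickly, a partition may separate $x$ from its close neighbors. The term $b_j$ compensates by adding weight at the scales just below such growth. The term $c_j$ takes this weight back, in small amounts, from all finer scales, so that all points receive vectors of the same length. The kernel is
$$\Gamma(x,y)=\sum_{j\le J}q^j\,\min\{w_j(x),w_j(y)\}\;p_j(x,y).\tag{1}$$

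**Lemma 3 (Spherical Representation).** *The weights satisfy*
$$b_j\ge0,\qquad\sum_{j\in\mathbb Z} b_j\le2,\qquad \eta+b_j\le w_j\le2\eta+b_j\le2g_j .\tag{2}$$
*The kernel $\Gamma$ is positive semidefinite and has constant diagonal. There is an injective Euclidean embedding $f$ with*
$$D_f(x,y)=2\big(\Gamma(x,x)-\Gamma(x,y)\big).\tag{3}$$

*Proof Sketch.* The sequence $g_j(x)$ is nonincreasing, so the sum of the $b_j$ telescopes. Each term of (1) is a product of positive semidefinite kernels. The choice $q-1=\eta/2$ makes the $b_j$ and $c_j$ cancel on the diagonal. Details are in Appendix A.1. ∎

By (3), we only need to compare the inner products $\Gamma(x,y)$ and $\Gamma(x,z)$.

### 4.2 Gain and Loss across Scales

Fix an anchor $x$ and a point $y\ne x$. Let $t=\delta(x,y)$, and let $u$ be the least integer with $\Delta_u\ge32t/\gamma$. Define
$$H_j=h_x(\Delta_j/8),\qquad \sigma_j=H_j-H_{j+1}\ge0,\qquad S=\eta+\sum_{j>u}2^{u-j}\sigma_j .\tag{4}$$
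Thus $S$ is a discounted measure of the growth around $x$ above scale $u$. It controls both what $y$ gains at scale $u$ and what it loses afterwards.

**Lemma 4 (Gain at the Separating Scale).**
$$\min\{w_u(x),w_u(y)\}\;p_u(x,y)\ \ge\ \frac S3 .$$

*Proof Sketch.* Above scale $u$, the points $x$ and $y$ see almost the same growth, so both weights are at least $S/2$. Growth at scale $u$ itself may make $p_u(x,y)$ small, but it then raises both weights by a compensating factor. The full argument is in Appendix A.3. ∎

**Lemma 5 (Loss at Coarser Scales).** *For every $j>u$,*
$$w_j(x)-\min\{w_j(x),w_j(y)\}\;p_j(x,y)\ \le\ 4\cdot128^{\,u-j}\,S .$$

*Proof Sketch.* A loss occurs if the partition separates $x$ from $y$ or if their weights differ. Both effects are controlled by the quantities $(t/\Delta_l)\sigma_l$ for $l\ge j$. The ratio $t/\Delta_l$ falls by a factor of $256$ per scale, while $\sigma_l\le2^{l-u}S$. The full argument is in Appendix A.4. ∎

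### 4.3 The Tradeoff for Triplets

**Theorem 6 (Triplet Embedding).** *Let $X$ be an $n$-point metric space.*

1. *For every $\alpha\ge2^{13}$, $X$ embeds in a Euclidean sphere with margin $\frac1{36}n^{-2^{14}/\alpha}$ at relaxation $\alpha$.*
2. *For every $\alpha\ge1$, $X$ has an embedding with triplet relaxation $\alpha$ in dimension at most $C\,n^{2^{15}/\alpha}\log n$.*

*Proof Sketch.* Take $\gamma=2^{13}/\alpha$. If $\delta(x,z)>\alpha\,\delta(x,y)$, then $z$ is separated from $x$ at all scales up to $u$. Lemmas 4 and 5 give $\Gamma(x,y)-\Gamma(x,z)\ge q^u\eta/4$, whereas $D_f(x,y)\le18q^u$. This proves the margin bound, and Lemma 1 gives the dimension. See Appendix A.5. ∎

Chatziafratis and Indyk [10, Theorem 3.3] proved that, for an absolute constant $C$,
$$\alpha_3(n,d)\ \ge\ \frac{\log n}{\log d+\log\log n+C}-1.\tag{5}$$
Theorem 6 matches this bound up to a constant factor.

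**Corollary 7 (Optimal Triplet Relaxation).** *For all sufficiently large $n$ and all $d$ with $\log^2n\le d\le n$,*
$$\alpha_3(n,d)=\Theta\!\left(\frac{\log n}{\log d}\right).$$

The same embedding approximately preserves the nearest neighbors of every rank.

**Corollary 8 (Nearest Neighbors of All Ranks).** *Let $f$ be the embedding of Theorem 6(2). For $x\in X$ and $1\le k<n$, let $r_k$ be the distance from $x$ to its $k$-th nearest neighbor under $\delta$. Let $y_k$ be its $k$-th nearest neighbor under $f$, with ties broken arbitrarily. Then*
$$r_k/\alpha\le\delta(x,y_k)\le\alpha r_k .$$

Both corollaries are proved in Appendix A.6.

## 5 Dimension of Quadruplet Embeddings

Quadruplet comparisons relate distances in unrelated parts of the space. We use this freedom to make one part of the space constrain the embedding of another. We first construct a product of expanders. We then place scaled copies of it side by side and show that embedded distances almost stop growing with the scale. A uniform metric at the largest scale must then have an almost equilateral image, which forces high dimension.

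### 5.1 A Product of Expanders

There is an absolute integer $A\ge2$ with the following property. For every integer $s\ge2$, there is an $A$-regular multigraph on $s^2$ vertices whose random walk matrix has norm at most $1/16$ on functions of mean zero. One may take a fixed power of the Margulis–Gabber–Galil graph [12, Theorem 8.2].

**Definition 4 (Expander Product).** Fix integers $m,N\ge2$. For $1\le i\le m$, let $L_i=4^{m+1-i}$, and let $G_i$ be such a graph on a vertex set $V_i$ of size $16^mA^{iL_i}$, which is a perfect square. Give $V_i$ the metric
$$\delta_i(a,b)=\big\lceil \operatorname{dist}_{G_i}(a,b)/i\big\rceil .$$
Let $V_{m+1}$ consist of $N$ points, with $\delta_{m+1}=1$ on distinct pairs. The *expander product* is
$$Y=V_1\times\dots\times V_{m+1},\qquad \delta_Y(x,y)=\max_i\delta_i(x_i,y_i).$$

We consider several distributions on pairs $(x,y)\in Y^2$. In each, $x$ is uniform and the coordinates of $y$ are generated independently.

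- Under $T$, coordinate $i\le m$ takes $i$ steps of the random walk on $G_i$, and the last coordinate is resampled uniformly. Such a pair always has $\delta_Y(x,y)\le1$.
- Under $Q_i$, for $0\le i\le m$, the first $i$ coordinates are kept and the others are resampled uniformly.

Let $\pi_i=16^{-i}-16^{-i-1}$ for $0\le i<m$, and let $\pi_m=16^{-m}$. These numbers sum to one.

**Lemma 9 (Product Inequality).** *We have $|Y|\le N(16A^2)^{4^m}$. For $0\le i<m$,*
$$\Pr_{Q_i}\big[\delta_Y(x,y)<4^{m-i}\big]\le16^{-m}.\tag{6}$$
*Moreover, every map $f$ from $Y$ to a Euclidean space satisfies*
$$\mathbb E_T\,D_f\ \ge\ \sum_{i=0}^m\pi_i\;\mathbb E_{Q_i}D_f .\tag{7}$$

*Proof Sketch.* The first two claims follow by counting. As operators, the $Q_i$ are nested orthogonal projections, and $T$ has norm at most $16^{-i}$ on the range of $Q_i-Q_{i-1}$. Hence $T\preceq\sum_i\pi_iQ_i$, which gives (7). Details are in Appendix B.1. ∎

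Inequality (7) loses no constant factor. It bounds the average over short pairs from below by a convex combination of averages, with most of the weight on very long pairs. This is what allows it to be iterated.

### 5.2 Flattening across Scales

**Definition 5 (Layered Metric).** Let $K=\lceil\log_2N\rceil+m$. A *layered metric* is a disjoint union
$$X=Y_0\sqcup Y_1\sqcup\dots\sqcup Y_K\sqcup U .$$
Here $Y_k$ is a copy of $Y$ with metric $4^k\delta_Y$, and $U$ is a set of at least two points at mutual distance $4^{K+1}$. The distance between points in different pieces is the largest diameter of any piece.

**Lemma 10 (Flattening).** *Let $f$ be a Euclidean embedding of a layered metric with quadruplet relaxation $\alpha<4^{m-1}$. Then there is $M>0$ such that all distinct $x,y\in U$ satisfy*
$$\Big(1-\frac{3m}N\Big)M\ \le\ D_f(x,y)\ \le\ M .$$

*Proof Sketch.* Let $F_k$ be the largest value of $D_f$ on pairs at distance at most $4^k$. Put $M=F_{K+1}$ and $a_k=F_{k+1}-F_k$. Applying (7) to $Y_k$ gives
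$$a_k\ \le\ \frac18\sum_{j=0}^{m-1}16^{-j}a_{k-j}+\frac MN .$$
The increments are therefore bounded by a geometrically decreasing sequence plus $2M/N$. On $U$, the value of $D_f$ lies between $F_{K+2-m}$ and $F_{K+1}$, and these differ by fewer than $m$ of the last increments. The full argument is in Appendix B.2. ∎

**Remark 1.** The proof compares long pairs in $Y_k$ with the pair that attains $F_{k+1}$, which may lie in a different piece. Triplets impose no such comparison, so there is no conflict with Theorem 6.

### 5.3 The Threshold for Quadruplets

Lemma 10 holds in every dimension. The following standard estimate (see [1]) turns it into a lower bound on the dimension.

**Lemma 11 (Almost Equilateral Sets).** *If $s$ points in $\mathbb R^d$ have all pairwise squared distances in $[(1-\varepsilon)M,M]$, where $M>0$, then $d\ge s-s^2\varepsilon^2-2$.*

A proof is included in Appendix B.3.

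**Theorem 12 (Quadruplet Lower Bound).** *For every $n\ge2$ and $\alpha\ge1$, there is an $n$-point metric such that every embedding into $\mathbb R^d$ with quadruplet relaxation $\alpha$ has*
$$d\ \ge\ n-e^{C\alpha}\,n^{2/3}\log n .$$

*Proof Sketch.* Take $4^m=\Theta(\alpha)$ and $N=\lceil n^{2/3}\rceil$. The copies of $Y$ use $e^{O(\alpha)}n^{2/3}\log n$ points, and the remaining points form $U$. Apply Lemmas 10 and 11. See Appendix B.4. ∎

**Corollary 13 (Optimal Quadruplet Relaxation).** *For all sufficiently large $n$ and all $d$ with $C\log n\le d\le n-n^{3/4}$,*
$$\alpha_4(n,d)=\Theta(\log n).$$

The corollary is also proved in Appendix B.4. Since $\alpha_4(n,n-1)=1$ [2, 7], the drop from logarithmic relaxation to exact preservation takes place within the last $n^{3/4}$ dimensions.

## 6 Conclusion

We determined, up to constant factors, how ordinal relaxation depends on Euclidean dimension. For triplets it is $\log n/\log d$ throughout $\log^2n\le d\le n$, so constant relaxation is available in dimension $n^\varepsilon$ for every fixed $\varepsilon>0$. For quadruplets it remains $\log n$ from logarithmic dimension up to $n-n^{3/4}$. In the worst case, making distances comparable across anchors can thus cost exponentially more dimensions than ranking the points around each anchor. We have not optimized the constants in Theorem 6, and our results do not locate the transition for quadruplets inside the final window.

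## Appendix A: Dimension of Triplet Embeddings

### A.1 Proof of Lemma 3

The function $h_x$ is nonincreasing with values in $[\eta,1]$. Hence $g_j(x)$ is nonincreasing in $j$ and lies in the same interval. For $j\ge J$ and $r\ge2\Delta_j$ we have $r/32\ge\operatorname{diam}(X)$, so $g_j(x)=\eta$ and $b_j(x)=0$.

Since $\sum_{i\ge1}2^{-i}=1$, monotonicity gives
$$0\le g_j-g_{j+1}\le b_j\le g_j-\eta .\tag{8}$$
For each $i$, the sum $\sum_j(g_j-g_{j+i})$ telescopes and is at most $i$. Therefore
$$\sum_jb_j\le\sum_{i\ge1}i\,2^{-i}=2 .$$
It follows that $0\le c_j\le\eta$. Together with (8) and $\eta\le g_j$, this proves (2). In particular $w_j\le2$, so the series (1) converges.

The kernel $p_j$ is an average of indicator kernels of equivalence relations, so it is positive semidefinite. So is
$$\min\{w_j(x),w_j(y)\}=\int_0^\infty\mathbf 1[s\le w_j(x)]\,\mathbf 1[s\le w_j(y)]\,ds .$$
By the Schur product theorem, $\Gamma$ is positive semidefinite. Choose $f$ with $\langle f(x),f(y)\rangle=\Gamma(x,y)$.

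Since $\eta/2=q-1$ and $\sum_{j<l}q^j=q^l/(q-1)$,
$$\sum_{j\le J}q^jc_j(x)=(q-1)\sum_{l\le J}b_l(x)\sum_{j<l}q^j=\sum_{l\le J}q^lb_l(x).$$
Thus $\Gamma(x,x)=2\eta\sum_{j\le J}q^j$ does not depend on $x$, and (3) follows.

Finally, let $x\ne y$. Each term of $\Gamma(x,y)$ is at most the corresponding term of $\Gamma(x,x)$. The inequality is strict when $\Delta_j<\delta(x,y)$, because then $p_j(x,y)=0$ and $w_j(x)>0$. Hence $f$ is injective. ∎

### A.2 Estimates for Nearby Points

We use the notation of Section 4.2, and set
$$\tau_j=\frac t{\Delta_j},\qquad \rho_j=\log\frac{v_x(\Delta_j)}{v_x(\Delta_j/8)}\ \ge0 .$$
For $j\ge u$ we have $\tau_j\le\frac\gamma{32}256^{\,u-j}\le\frac18$, so Lemma 2 gives
$$p_j(x,y)\ge e^{-16\tau_j\rho_j}.\tag{9}$$

Since $H_j=\eta$ for large $j$, we have $\sum_{j>u}\sigma_j=H_{u+1}-\eta$. By (4), therefore,
$$\eta\le S\le H_{u+1}\le1.\tag{10}$$
Also $\sigma_j\le2^{j-u}S$ for $j>u$, and hence
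$$32\,\tau_j\sigma_j\le\gamma\,128^{\,u-j}S\qquad(j>u).\tag{11}$$

**Lemma 14 (Stability of the Volume Profile).** *For $j\ge u$ and $\xi\in\{x,y\}$,*
$$e^{\gamma\rho_j}H_{j+1}\ \le\ g_j(\xi)\ \le\ e^{-\gamma\rho_j}H_j,\tag{12}$$
$$|g_j(x)-g_j(y)|\le32\,\tau_j\sigma_j .\tag{13}$$

*Proof.* Write $\Delta=\Delta_j$, $v=v_x$ and $h=h_x$. By definition,
$$\begin{aligned}
H_j&=\big(v(\Delta/256)\,v(\Delta/8)\big)^{-\gamma},& h(\Delta)&=\big(v(\Delta/32)\,v(\Delta)\big)^{-\gamma},\\
h(4\Delta)&=\big(v(\Delta/8)\,v(4\Delta)\big)^{-\gamma},& H_{j+1}&=\big(v(\Delta)\,v(32\Delta)\big)^{-\gamma}.
\end{aligned}$$
From left to right in each row, one factor changes from $v(\Delta/8)$ to $v(\Delta)$ and the other does not decrease. Consequently,
$$h(\Delta)\le e^{-\gamma\rho_j}H_j,\qquad H_{j+1}\le e^{-\gamma\rho_j}h(4\Delta).\tag{14}$$

Let $s=32t$, so that $s\le\Delta$. The triangle inequality gives $v_y(r)\le v_x(r+t)$ and $v_x(r)\le v_y(r+t)$ for all $r\ge0$. For $r\in[2\Delta,3\Delta]$, it follows that
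$$h(4\Delta)\le h(r+s)\le h_y(r)\le h(r-s)\le h(\Delta).$$
Thus both $g_j(x)$ and $g_j(y)$ lie in $[h(4\Delta),h(\Delta)]$, and (14) gives (12).

The same inequalities give
$$g_j(y)-g_j(x)\le\frac1\Delta\int_{2\Delta}^{3\Delta}\big(h(r-s)-h(r)\big)dr=\frac1\Delta\left(\int_{2\Delta-s}^{2\Delta}h-\int_{3\Delta-s}^{3\Delta}h\right),$$
$$g_j(x)-g_j(y)\le\frac1\Delta\int_{2\Delta}^{3\Delta}\big(h(r)-h(r+s)\big)dr=\frac1\Delta\left(\int_{2\Delta}^{2\Delta+s}h-\int_{3\Delta}^{3\Delta+s}h\right).$$
Each right side is at most $(s/\Delta)\big(h(\Delta)-h(4\Delta)\big)$. By (14), this is at most $32\tau_j\sigma_j$. ∎

### A.3 Proof of Lemma 4

Let $\xi\in\{x,y\}$. For $j>u$, inequality (12) gives $H_j\le H_{u+1}\le g_u(\xi)$ and $H_{j+1}\ge g_{j+1}(\xi)$. Hence $\sigma_j\le g_u(\xi)-g_{j+1}(\xi)$. Substituting into (4) with $i=j+1-u$, and using (2), we get
$$S\le\eta+2\sum_{i\ge2}2^{-i}\big(g_u(\xi)-g_{u+i}(\xi)\big)\le\eta+2b_u(\xi)\le2w_u(\xi).$$

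Next, (10), (12), (8) and (2) give
$$(e^{\gamma\rho_u}-1)S\le(e^{\gamma\rho_u}-1)H_{u+1}\le g_u(\xi)-g_{u+1}(\xi)\le w_u(\xi).$$
Adding the two estimates shows that $w_u(\xi)\ge e^{\gamma\rho_u}S/3$.

Since $16\tau_u\le\gamma$, inequality (9) gives $p_u(x,y)\ge e^{-\gamma\rho_u}$. Multiplying the last two bounds proves the lemma. ∎

### A.4 Proof of Lemma 5

Fix $j>u$ and write $S_j=128^{\,u-j}S$. The left side of the lemma is at most
$$w_j(x)\big(1-p_j(x,y)\big)+|w_j(x)-w_j(y)| .$$

*The first term.* By (2) and (12), $w_j(x)\le2e^{-\gamma\rho_j}H_j$. By (9), $1-p_j(x,y)\le16\tau_j\rho_j$. We also have $ae^{-a}\le1-e^{-a}$ for $a\ge0$, and $H_{j+1}\le e^{-\gamma\rho_j}H_j$ by (12). Therefore
$$w_j(x)\big(1-p_j(x,y)\big)\le\frac{32\tau_j}\gamma H_j\big(1-e^{-\gamma\rho_j}\big)\le\frac{32\tau_j\sigma_j}\gamma\le S_j,$$
where the last step is (11).

*The second term.* By (13) and (11), $|g_l(x)-g_l(y)|\le S_l$ for every $l>u$. Since $S_l$ decreases with $l$, Definition 3 gives
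$$|b_l(x)-b_l(y)|\le2S_l\quad(l>u),\qquad |c_j(x)-c_j(y)|\le\eta\sum_{l>j}S_l\le S_j .$$
Hence $|w_j(x)-w_j(y)|\le3S_j$, and the two terms sum to at most $4S_j$. ∎

### A.5 Proof of Theorem 6

Let $\alpha\ge2^{13}$ and $\gamma=2^{13}/\alpha$, so that $\eta=n^{-2^{14}/\alpha}$. Let $f$ be the embedding of Lemma 3. It is injective and its image lies on a sphere.

Suppose that $\alpha\,\delta(x,y)<\delta(x,z)$. The margin condition is trivial if $y=x$, so assume $y\ne x$ and define $t,u,S$ as in Section 4.2. By the minimality of $u$,
$$\Delta_u<256\cdot\frac{32t}\gamma=\alpha t<\delta(x,z).$$
Thus $u<J$, and $p_j(x,z)=0$ for every $j\le u$. Writing $W=\sum_{u<j\le J}q^jw_j(x)$, we obtain
$$\Gamma(x,z)\le W .$$

By Lemma 5 and $q\le2$, the scales $u<j\le J$ contribute to $\Gamma(x,y)$ at least
$$W-4q^uS\sum_{i\ge1}64^{-i}\ \ge\ W-\frac{q^uS}{12}.\tag{15}$$
Scale $u$ contributes at least $q^uS/3$ by Lemma 4, and all remaining terms are nonnegative. By (3) and (10),
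$$D_f(x,z)-D_f(x,y)=2\big(\Gamma(x,y)-\Gamma(x,z)\big)\ge\frac{q^uS}2\ge\frac{q^u\eta}2 .\tag{16}$$

We next bound $D_f(x,y)$. By (2) and $q\le3/2$,
$$\sum_{j\le u}q^jw_j(x)\le2\eta\,\frac{q^{u+1}}{q-1}+2q^u=(4q+2)q^u\le8q^u .$$
So $\Gamma(x,x)\le W+8q^u$. With (3), (15) and $S\le1$, this gives
$$D_f(x,y)\le2\Big(8+\frac1{12}\Big)q^u\le18q^u .$$
Combining this with (16) yields $D_f(x,z)\ge(1+\eta/36)D_f(x,y)$, which proves part 1.

For $\alpha\ge2^{13}$, part 2 follows from Lemma 1. For $1\le\alpha<2^{13}$, the claimed dimension exceeds $n$, and every $n$-point metric embeds in $\mathbb R^{n-1}$ with relaxation $1$ [2, 7]. ∎

### A.6 Proofs of Corollaries 7 and 8

*Corollary 7.* Take $\alpha=2^{17}\log n/\log d$. The dimension in Theorem 6 is at most $Cd^{1/4}\log n\le Cd^{3/4}$, which is at most $d$ for large $n$. For the lower bound, (5) and $\alpha_3\ge1$ give
$$2\alpha_3(n,d)\ge\frac{\log n}{\log d+\log\log n+C}.$$
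The denominator is $O(\log d)$ when $d\ge\log^2n$. ∎

*Corollary 8.* At least $k$ points other than $x$ lie within distance $r_k$ of $x$. If $\delta(x,y_k)>\alpha r_k$, all of them strictly precede $y_k$ in the embedded order, which is impossible. Similarly, at least $n-k$ points lie at distance at least $r_k$ from $x$. If $\alpha\,\delta(x,y_k)<r_k$, all of them strictly follow $y_k$. This is impossible because only $n-1-k$ points follow $y_k$. ∎

## Appendix B: Dimension of Quadruplet Embeddings

### B.1 Proof of Lemma 9

*Size.* We have $m^2\le4^m$ and
$$\sum_{i=1}^m iL_i\le4^{m+1}\sum_{i\ge1}i\,4^{-i}\le2\cdot4^m .$$
Hence $|Y|=N\cdot16^{m^2}A^{\sum_iiL_i}\le N(16A^2)^{4^m}$.

*Distances.* Fix $1\le i\le m$ and $a\in V_i$. If $\delta_i(a,b)<L_i$, then $\operatorname{dist}_{G_i}(a,b)\le i(L_i-1)$. The number of such $b$ is at most
$$\sum_{r=0}^{i(L_i-1)}A^r\le A^{iL_i}=16^{-m}|V_i| .$$
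Under $Q_i$ with $i<m$, coordinate $i+1$ is resampled uniformly. Since $L_{i+1}=4^{m-i}$, this proves (6).

*The inequality.* Equip functions on $Y$ with the inner product of the uniform measure. Let $\Pi_i$ be the averaging operator on $V_i$, and let $P_i$ be the random walk matrix of $G_i$. The transition operators of our distributions are
$$T=P_1\otimes P_2^{\,2}\otimes\dots\otimes P_m^{\,m}\otimes\Pi_{m+1},\qquad Q_i=I^{\otimes i}\otimes\Pi_{i+1}\otimes\dots\otimes\Pi_{m+1}.$$
All of them are symmetric and stochastic. The operators
$$Q_0,\quad Q_1-Q_0,\quad\dots,\quad Q_m-Q_{m-1},\quad I-Q_m$$
are mutually orthogonal projections that sum to $I$ and commute with $T$.

On the range of $Q_0$, the operator $T$ is the identity. On the range of $I-Q_m$ it is zero. For $1\le i\le m$, the $i$-th tensor factor of $T(Q_i-Q_{i-1})$ is $P_i^{\,i}(I-\Pi_i)$, which has norm at most $16^{-i}$. The other factors have norm at most one. Therefore, in the positive semidefinite order,
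$$T\ \preceq\ Q_0+\sum_{i=1}^m16^{-i}(Q_i-Q_{i-1})=\sum_{i=0}^m\pi_iQ_i .$$
Since $\sum_i\pi_i=1$, this says that $I-T\succeq\sum_i\pi_i(I-Q_i)$.

For a symmetric stochastic operator $P$ and a real function $\varphi$ on $Y$,
$$\mathbb E_P\big(\varphi(x)-\varphi(y)\big)^2=2\langle\varphi,(I-P)\varphi\rangle .$$
Applying this to each coordinate of $f$ and summing proves (7). ∎

### B.2 Proof of Lemma 10

For $k\in\mathbb Z$, define
$$F_k=\max\{D_f(x,y):x,y\in X,\ \delta(x,y)\le4^k\},\qquad a_k=F_{k+1}-F_k\ge0,$$
where $x=y$ is allowed. Put $M=F_{K+1}$. Since $\alpha<4^{m-1}$, quadruplet relaxation implies, for every $k\in\mathbb Z$,
$$\delta(z,w)\ge4^{k+m-1}\ \Longrightarrow\ D_f(z,w)\ge F_k .\tag{17}$$

**Step 1: a recurrence for the increments.** Fix $0\le k\le K$ and consider the distributions $T$ and $Q_i$ on the copy $Y_k$. Pairs drawn from $T$ have distance at most $4^k$, so
$$\mathbb E_TD_f\le F_k .$$

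Now draw $(x,y)$ from $Q_i$, and consider two events.

- Let $E_1$ be the event $\delta(x,y)\ge4^{k+m-i}$. On $E_1$, (17) gives $D_f(x,y)\ge F_{k+1-i}$. If $i<m$, then $E_1$ fails with probability at most $16^{-m}$, by (6).
- Let $E_2$ be the event that the last coordinates of $x$ and $y$ differ. On $E_2$ we have $\delta(x,y)\ge4^k$, so (17) gives $D_f(x,y)\ge F_{k+1-m}$. This event fails with probability $1/N$.

Since $F_{k+1-m}\le F_{k+1-i}\le F_{k+1}\le M$, every outcome satisfies
$$D_f(x,y)\ge F_{k+1-i}-\mathbf 1[E_1\text{ fails}]\,(F_{k+1}-F_{k+1-m})-\mathbf 1[E_2\text{ fails}]\,M .$$
For $i<m$, taking expectations gives
$$\mathbb E_{Q_i}D_f\ge F_{k+1-i}-16^{-m}(F_{k+1}-F_{k+1-m})-\frac MN .$$
For $i=m$, the same bound follows from $E_2$ alone.

Insert these bounds into (7) and subtract both sides from $F_{k+1}$. The result is
$$a_k\le\sum_{i=0}^m\pi_i\,(F_{k+1}-F_{k+1-i})+16^{-m}(F_{k+1}-F_{k+1-m})+\frac MN .$$
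We have $F_{k+1}-F_{k+1-i}=\sum_{j=0}^{i-1}a_{k-j}$, and $\sum_{i>j}\pi_i=16^{-j-1}$ for $0\le j<m$. Hence
$$a_k\le\sum_{j=0}^{m-1}\big(16^{-j-1}+16^{-m}\big)a_{k-j}+\frac MN\le\frac18\sum_{j=0}^{m-1}16^{-j}a_{k-j}+\frac MN .$$
Moving the term $j=0$ to the left side gives
$$a_k\le\frac17\sum_{j=1}^{m-1}16^{-j}a_{k-j}+\frac{8M}{7N}\qquad(0\le k\le K).\tag{18}$$

**Step 2: solving the recurrence.** We claim that
$$a_k\le M\Big(2^{-k}+\frac2N\Big)\qquad\text{for every integer }k\le K .\tag{19}$$
For $k\le0$ this holds because $a_k\le M$. For $1\le k\le K$, induction and (18) give
$$\frac{a_k}M\le\frac17\Big(2^{-k}\sum_{j\ge1}8^{-j}+\frac2N\sum_{j\ge1}16^{-j}\Big)+\frac8{7N}=\frac{2^{-k}}{49}+\frac{122}{105\,N},$$
which proves (19).

**Step 3: the uniform piece.** Distinct points $x,y\in U$ have distance $4^{K+1}$. The definition of $M$ and (17) give
$$F_{K+2-m}\le D_f(x,y)\le M .$$
If $K+2-m\le k\le K$, then $k\ge\log_2N$, so $a_k\le3M/N$ by (19). Therefore
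$$M-F_{K+2-m}=\sum_{k=K+2-m}^{K}a_k\le\frac{3m}NM .$$

Finally, $Y_0$ contains a pair at distance $1$, and $\alpha<4^{K+1}$. Every pair of distinct points in $U$ is thus strictly longer in the embedding than this pair, so $M>0$. ∎

### B.3 Proof of Lemma 11

Call the points $z_1,\dots,z_s$, and define the symmetric matrix $Z$ by
$$Z_{ab}=1-\frac{\|z_a-z_b\|^2}M=\Big(1-\frac{\|z_a\|^2}M\Big)-\frac{\|z_b\|^2}M+\frac2M\langle z_a,z_b\rangle .$$
The last expression shows that $\operatorname{rank}Z\le d+2$. The diagonal entries of $Z$ equal one, and the others lie in $[0,\varepsilon]$. Applying the Cauchy–Schwarz inequality to the nonzero eigenvalues gives
$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\operatorname{tr}Z^2}\ge\frac{s}{1+s\varepsilon^2}\ge s-s^2\varepsilon^2 .\qquad∎$$

### B.4 Proofs of Theorem 12 and Corollary 13

*Theorem 12.* Let $m$ be the least integer with $4^{m-1}>\alpha$. Then $m\ge2$ and $4^m\le16\alpha$. Let $N=\lceil n^{2/3}\rceil$ and $K=\lceil\log_2N\rceil+m$. By Lemma 9, $|Y|\le N(16A^2)^{16\alpha}$. For a sufficiently large absolute constant $C$, we therefore have
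$$(K+1)|Y|+9m^2n^{2/3}+2\ \le\ e^{C\alpha}n^{2/3}\log n .\tag{20}$$

If the right side of (20) is at least $n$, the theorem is trivial. Otherwise $s=n-(K+1)|Y|$ is at least $2$. Let $X$ be the layered metric with $|U|=s$, which has exactly $n$ points.

Let $f:X\to\mathbb R^d$ have quadruplet relaxation $\alpha$. By Lemma 10, the images of the points of $U$ satisfy the hypothesis of Lemma 11 with $\varepsilon=3m/N$. Since $s^2\varepsilon^2\le9m^2n^{2/3}$, we conclude from (20) that
$$d\ge n-(K+1)|Y|-9m^2n^{2/3}-2\ge n-e^{C\alpha}n^{2/3}\log n .\qquad∎$$

*Corollary 13.* Let $C$ be the constant of Theorem 12, and take $\alpha=\log n/(24C)$. For large $n$ we have $\alpha\ge1$ and
$$e^{C\alpha}n^{2/3}\log n=n^{17/24}\log n<n^{3/4}.$$
Hence $\alpha_4(n,d)\ge\log n/(24C)$ whenever $d\le n-n^{3/4}$.

Conversely, every $n$-point metric embeds with distortion $O(\log n)$ in $O(\log n)$ Euclidean dimensions [8, 13]. An embedding with distortion $\alpha$ has quadruplet relaxation $\alpha$, which gives the matching upper bound. ∎
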